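# From One Saddle Point to Another: Sharp Harnack Inequalities for Error Bounds and a Tight Black-Box Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the local growth constant of the smoothed duality gap can change between two relative interior saddle points, and likewise the local error-bound constant of a maximal monotone operator between two relative interior zeros. Both obey sharp Harnack inequalities in the Hilbert metric of the solution set. We then assume an error bound with constant $\gamma$ only on a ball of radius $r$ in which the solution set is affine, centered at a solution within distance $R$ of the starting point. For known $\gamma\le 1/4$ and $R\ge 8r$, small $\varepsilon$ and unrestricted dimension, the deterministic black-box complexity of finding an $\varepsilon$-fixed point of a nonexpansive map is $\Theta(\gamma^{-1}(R/r)^3\log(R/\varepsilon))$.

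## 1 Introduction

Our starting point is the convex program

$$\min_{x\in\mathbb R^n}\ f(x)+h(x)\quad\text{subject to}\quad G(x)\le 0. \tag{1}$$

Here $f$ and the components of $G$ are convex with locally Lipschitz gradients, and $h$ is closed, proper and convex. Its saddle-point form is

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)=f(x)+h(x)+G(x)^Ty, \tag{2}$$

with $\mathcal X=\operatorname{dom}h$ and $\mathcal Y=\mathbb R^m_+$. Affine equality constraints are also allowed, with free multipliers. Write $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$, and assume that the set $\mathcal Z^\star=\mathcal X^\star\times\mathcal Y^\star$ of saddle points is nonempty.

Liu and Li [10] split the smoothed duality gap of (2) into a primal part and a dual part, and derive its quadratic growth from a KKT error bound. Their argument treats one center $(x^\star,y^\star)$ at a time. It invokes the error bound only at points $(x,y^\star)$ and $(x^\star,y)$. In contrast, the linear convergence theorem that motivates it [4] assumes growth at every center. We therefore ask:

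*What does regularity at one saddle point force at another, and exactly how much is it worth to an algorithm that does not know where that point is?*

Section 3 answers the first part with two sharp inequalities, valid on the relative interior of $\mathcal Z^\star$. They involve only the shape of $\mathcal Z^\star$, and no Lipschitz constant or other problem data. Section 4 answers the second part for deterministic black-box methods at high accuracy. Compared with the usual bound $O(\gamma^{-1}\log(R/\varepsilon))$ under a global error bound, the price is a factor $(R/r)^3$, and this factor is necessary.

## 2 Error Bound at One Saddle Point

The KKT operator of (2) is

$$\mathcal F(z)=\big(\nabla f(x)+\partial h(x)+\nabla G(x)^Ty\big)\times\big(-G(x)+N_{\mathcal Y}(y)\big).$$

It is maximal monotone [13], and its zero set is $\mathcal Z^\star$. Statements in Sections 2–4 that do not involve the smoothed gap hold for any maximal monotone $\mathcal F$ on a Euclidean space with $\mathcal Z^\star=\mathcal F^{-1}(0)\ne\emptyset$.

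Let $\mathcal A$ be the affine hull of $\mathcal Z^\star$, let $\Pi$ be the projection onto $\mathcal A$, and put $\nu(z)=\|z-\Pi z\|$. Near a point of $\operatorname{ri}\mathcal Z^\star$ we have $\nu(z)=\operatorname{dist}(z,\mathcal Z^\star)$. The components of a vector $v$ parallel and orthogonal to $\mathcal A$ are $v^\parallel$ and $v^\perp$. Balls $B(s,r)$ are closed.

**Definition 1** ([4]). *For $\xi>0$, the smoothed duality gap with center $z^\star$ is*

$$G_\xi(z;z^\star)=\sup_{\hat z\in\mathcal Z}\Big\{\mathcal L(x,\hat y)-\mathcal L(\hat x,y)-\frac\xi2\|\hat z-z^\star\|^2\Big\}.$$

**Definition 2.** *The local growth and error-bound constants at $z^\star\in\mathcal Z^\star$ are the following numbers in $[0,\infty]$, with $\inf\emptyset=\infty$:*

$$\alpha_\xi(z^\star)=\liminf_{\substack{z\to z^\star\\ z\in\mathcal Z\setminus\mathcal Z^\star}}\frac{G_\xi(z;z^\star)}{\operatorname{dist}^2(z,\mathcal Z^\star)},\qquad \gamma(z^\star)=\liminf_{\substack{z\to z^\star\\ z\notin\mathcal Z^\star}}\frac{\operatorname{dist}(0,\mathcal F(z))}{\operatorname{dist}(z,\mathcal Z^\star)}.$$

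**Definition 3.** *For $z_0,z_1\in\operatorname{ri}\mathcal Z^\star$, let*

$$t(z_0,z_1)=\sup\{t\in(0,1): z_1\in tz_0+(1-t)\mathcal Z^\star\},\qquad \Lambda(z_0,z_1)=\frac1{t(z_0,z_1)\,t(z_1,z_0)}.$$

Thus $\Lambda\in[1,\infty)$ is the cross-ratio of $z_0,z_1$ and the endpoints of the chord of $\mathcal Z^\star$ through them. Its logarithm is Hilbert's projective distance.

**Lemma 1.** *If $\gamma(z^\star)>0$ or $\alpha_\xi(z^\star)>0$ at some $z^\star\in\mathcal Z^\star$, then $\gamma(s)>0$ at some $s\in\operatorname{ri}\mathcal Z^\star$.*

*Proof.* The first case follows because $\operatorname{ri}\mathcal Z^\star$ is dense in $\mathcal Z^\star$. In the second, suppose that growth holds with constant $\alpha>0$ on an open neighborhood of $z^\star$. Choose $s\in\operatorname{ri}\mathcal Z^\star$ and $r>0$ so that $B(s,r)$ lies in this neighborhood and $B(s,2r)\cap\mathcal A\subset\mathcal Z^\star$.

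Let $z\in B(s,r)$, $v\in\mathcal F(z)$, $p=\Pi z$ and $\lambda=r/(\|s-z^\star\|+r)$. Then $p+\lambda(p-z^\star)\in\mathcal Z^\star$, so monotonicity gives $\lambda\langle v,z-z^\star\rangle\le(1+\lambda)\langle v,z-p\rangle$. Convexity and concavity give $\mathcal L(x,\hat y)-\mathcal L(\hat x,y)\le\langle v,z-\hat z\rangle$. Hence

$$\alpha\,\nu(z)^2\le\langle v,z-z^\star\rangle+\frac{\|v\|^2}{2\xi}\le\Big(1+\frac1\lambda\Big)\|v\|\nu(z)+\frac{\|v\|^2}{2\xi}.$$

This bounds $\|v\|/\nu(z)$ away from zero. □

## 3 From One Saddle Point to Another

Throughout this section, $z_0,z_1\in\operatorname{ri}\mathcal Z^\star$ and $\Lambda=\Lambda(z_0,z_1)$.

**Theorem 1.** *For every $\xi>0$, we have $\alpha_{\Lambda\xi}(z_1)\ge\alpha_\xi(z_0)/\Lambda$. In particular,*

$$\Lambda^{-1}\alpha_\xi(z_0)\le\alpha_\xi(z_1)\le\Lambda\,\alpha_\xi(z_0).$$

**Theorem 2.** *For every maximal monotone $\mathcal F$,*

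$$\gamma(z_0)\le\big(\sqrt\Lambda+\sqrt{\Lambda-1}\big)^2\,\gamma(z_1). \tag{3}$$

Examples 1 and 2 below show that both constants are attained for every $\Lambda>1$.

*Proof of Theorem 1.* Normalize the saddle value to zero. Following [10, Lemma 2], write $G_\xi(z;z^\star)=P_\xi(x;y^\star)+D_\xi(y;x^\star)$, where

$$P_\xi(x;y^\star)=\sup_{y\in\mathcal Y}\Big\{\mathcal L(x,y)-\frac\xi2\|y-y^\star\|^2\Big\},\qquad D_\xi(y;x^\star)=\sup_{x\in\mathcal X}\Big\{-\mathcal L(x,y)-\frac\xi2\|x-x^\star\|^2\Big\}.$$

These functions are nonnegative and vanish on $\mathcal X^\star$ and $\mathcal Y^\star$, respectively. The squared distance to $\mathcal Z^\star$ also splits, so $\alpha_\xi$ is the smaller of the growth constants of the two parts. We treat $P_\xi$. The same argument, applied to $-\mathcal L$ with the variables exchanged, treats $D_\xi$.

Take $t,\tau\in(0,1)$ and $z',z''\in\mathcal Z^\star$ with

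$$z_1=tz_0+(1-t)z',\qquad z_0=\tau z_1+(1-\tau)z''.$$

We first move the multiplier. For $y\in\mathcal Y$, put $\hat y=ty+(1-t)y'$. Since $\mathcal L(x,y')\ge0$, concavity gives $\mathcal L(x,\hat y)\ge t\mathcal L(x,y)$. Also $\hat y-y_1=t(y-y_0)$. Therefore

$$P_{\zeta/t}(x;y_1)\ge tP_\zeta(x;y_0)\qquad\text{for all }\zeta>0. \tag{4}$$

We next move the primal point. Put $\hat x=\tau x+(1-\tau)x''$. Since $\mathcal L(x'',y)\le0$, convexity gives $\mathcal L(\hat x,y)\le\tau\mathcal L(x,y)$. Therefore

$$P_\xi(\hat x;y_0)\le\tau P_{\xi/\tau}(x;y_0). \tag{5}$$

As $x\to x_1$, we have $\hat x\to x_0$. Near these two points the distance to $\mathcal X^\star$ equals the distance to its affine hull, so $\operatorname{dist}(\hat x,\mathcal X^\star)=\tau\operatorname{dist}(x,\mathcal X^\star)$. By (4) and (5),

$$\frac{P_{\xi/(t\tau)}(x;y_1)}{\operatorname{dist}^2(x,\mathcal X^\star)}\ge t\tau\,\frac{P_\xi(\hat x;y_0)}{\operatorname{dist}^2(\hat x,\mathcal X^\star)}.$$

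The gap is nonincreasing in its smoothing parameter, and $1/(t\tau)\ge\Lambda$. Thus $\alpha_\xi(z_1)\ge\alpha_{\Lambda\xi}(z_1)\ge t\tau\,\alpha_\xi(z_0)$. Now let $t\tau\to1/\Lambda$. Exchanging $z_0$ and $z_1$ gives the upper bound. □

*Proof of Theorem 2.* We may assume $\gamma(z_0)>0$. Divide $\mathcal F$ by an arbitrary number in $(0,\gamma(z_0))$, so that $\operatorname{dist}(0,\mathcal F(z))\ge\nu(z)$ near $z_0$. After this scaling it suffices to prove

$$\kappa:=\gamma(z_1)\ge(\sqrt\Lambda-\sqrt{\Lambda-1})^2,$$

and we may assume $\kappa<1$.

Fix positive $t<t(z_0,z_1)$ and $\tau<t(z_1,z_0)$. Let $(w_1,v_1)$ run through a sequence in the graph of $\mathcal F$ with $w_1\to z_1$, $\sigma:=\nu(w_1)>0$ and $\|v_1\|/\sigma\to\kappa$. Write $p_i=\Pi w_i$ and $q_i=w_i-p_i$. By Minty's theorem, there is a graph point $(w_0,v_0)$ with

$$w_0+v_0=z_0+\tau(q_1+v_1). \tag{6}$$

Since $\langle v_0,w_0-z_0\rangle\ge0$, both $\|w_0-z_0\|$ and $\|v_0\|$ are $O(\sigma)$.

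The point $z_1+\frac t{1-t}(z_1-z_0)$ lies in $\operatorname{ri}\mathcal Z^\star$. Hence $p_1+\frac t{1-t}(p_1-p_0)$ eventually lies in $\mathcal Z^\star$. Monotonicity against this zero, and against its analogue for $\tau$, gives

$$\langle v_1,p_1-p_0\rangle\le(t^{-1}-1)\langle v_1,q_1\rangle,\qquad \langle v_0,p_0-p_1\rangle\le(\tau^{-1}-1)\langle v_0,q_0\rangle.$$

Substituting into $\langle v_1-v_0,w_1-w_0\rangle\ge0$, we obtain

$$t^{-1}\langle v_1,q_1\rangle+\tau^{-1}\langle v_0,q_0\rangle\ge\langle v_1,q_0\rangle+\langle v_0,q_1\rangle. \tag{7}$$

The orthogonal component of (6) says that $e:=\tau q_1-q_0=v_0^\perp-\tau v_1^\perp$. So (7) implies

$$\|e\|^2=\langle v_0-\tau v_1,\tau q_1-q_0\rangle\le\tau^2\Big(\frac1{t\tau}-1\Big)\|v_1\|\sigma.$$

A ball in $\mathcal A$ of fixed radius $r_0$ about $p_0$ eventually consists of zeros. Monotonicity then gives $r_0\|v_0^\parallel\|\le\langle v_0,q_0\rangle=O(\sigma^2)$. The error bound near $z_0$ now yields

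$$\tau\sigma-\|e\|\le\|q_0\|\le\|v_0\|\le\tau\|v_1\|+\|e\|+O(\sigma^2).$$

Divide by $\tau\sigma$, pass to the limit, and let $t\tau\to1/\Lambda$. The result is $(1-\kappa)^2\le4(\Lambda-1)\kappa$. The smaller root of the corresponding quadratic equation is $(\sqrt\Lambda-\sqrt{\Lambda-1})^2$. □

**Example 1.** Let $\mathcal L(x,y)=yx^2$ with $y\ge0$. Then $\mathcal Z^\star=\{0\}\times\mathbb R_+$, and $\alpha_\xi(0,y)=y$ for every $\xi$. For $y_0>y_1>0$ we have $\Lambda=y_0/y_1$, so Theorem 1 is attained. Growth fails at the boundary point $(0,0)$.

**Example 2.** Fix $c\in(0,1)$. On the strip $|y|<1$ in $\mathbb R^2$, let $\mathcal F(x,y)=(a(y)x,\ a(y)b(y)x^2)$, where

$$a(y)=\frac{\sqrt c+y}{\sqrt c-y},\qquad b(y)=\frac y{c-y^2}\qquad\text{for }|y|\le c.$$

For $c<|y|<1$, extend $a$ continuously by constants and put $b(y)=\operatorname{sgn}(y)/(1-|y|)$. Then $\mathcal F$ is locally Lipschitz, and $b'=b^2+(a'/(2a))^2$ for $|y|\ne c$. The symmetric part of the Jacobian therefore has first entry $a>0$ and determinant zero, so $\mathcal F$ is monotone.

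Take any maximal monotone extension. It agrees with the continuous map $\mathcal F$ on the open strip, so its convex zero set lies on the axis $x=0$. A zero $(0,y')$ must satisfy $1+b(y)(y-y')\ge0$ at $y=\pm c$, which means $|y'|\le1$. Thus $\mathcal Z^\star=\{0\}\times[-1,1]$.

For $|y|<1$ we have $\gamma(0,y)=a(y)$. The points $z_0=(0,c)$ and $z_1=(0,-c)$ have $\sqrt\Lambda=(1+c)/(1-c)$, and

$$\frac{\gamma(z_0)}{\gamma(z_1)}=\Big(\frac{1+\sqrt c}{1-\sqrt c}\Big)^2=\big(\sqrt\Lambda+\sqrt{\Lambda-1}\big)^2.$$

So (3) is attained within the class of maximal monotone operators.

**Corollary 1.** *The functions $\alpha_\xi$ and $\gamma$ are continuous from $\operatorname{ri}\mathcal Z^\star$ to $[0,\infty]$, and are constant if $\mathcal Z^\star$ is affine. If either is positive at one saddle point, then $\gamma>0$ throughout $\operatorname{ri}\mathcal Z^\star$.*

*Proof.* We have $\Lambda\to1$ as $z_1\to z_0$, and $\Lambda=1$ on an affine set. Apply Theorems 1 and 2 and Lemma 1. □

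## 4 From One Saddle Point to Tight Complexity

Corollary 1 does not give linear convergence, because iterates can approach the relative boundary. For example, $\frac12x_1^2+\frac14[x_2]_+^4$ satisfies an error bound near the minimizer $(0,-1)$. Yet the proximal point method started at $x_2>0$ has residual of order $k^{-3/2}$.

**Assumption 1.** *There are $s\in\mathcal Z^\star$, $\gamma\in(0,1]$ and $0<r\le R$ such that the starting point lies in $B(s,R)$, $B(s,r)\cap\mathcal A\subset\mathcal Z^\star$, and*

$$\gamma\operatorname{dist}(z,\mathcal Z^\star)\le\operatorname{dist}(0,\mathcal F(z))\qquad\text{for all }z\in B(s,r).$$

By Lemma 1, growth at a single center implies this assumption for suitable parameters. The algorithm knows $\gamma,r,R$, but it does not know $s$ or $\mathcal A$. We measure accuracy by

$$\operatorname{res}(z)=\|z-(I+\mathcal F)^{-1}z\|.$$

If $\mathcal F=I-T$ with $T$ nonexpansive, then $\mathcal F$ is $2$-Lipschitz, and so $\|z-Tz\|\le3\operatorname{res}(z)$.

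**Definition 4.** *A map $T$ is a base step for $\mathcal F$ if, for all $u\in B(s,2R)$, all $w$ and all $v\in\mathcal F(w)$,*

$$2\langle v,Tu-w\rangle\le\|u-w\|^2-\|Tu-w\|^2+\|v\|^2. \tag{8}$$

There are two standard sources of base steps.

- Every nonexpansive $T$ is a base step for $I-T$. To see this, expand $\|Tu-w+v\|^2\le\|u-w\|^2$.
- Suppose that $\mathcal F=H+\mathcal N$, where $\mathcal N$ is maximal monotone and $H$ is $\frac12$-Lipschitz on $B(s,3R)$. Tseng's step [14] is $\hat u=(I+\mathcal N)^{-1}(u-Hu)$, $Tu=\hat u+Hu-H\hat u$. Here $\hat u\in B(s,3R)$ and $u-Tu\in\mathcal F(\hat u)$. Monotonicity gives
$$2\langle v,\hat u-w\rangle\le\|u-w\|^2-\|Tu-w\|^2+\|Tu-\hat u\|^2-\|u-\hat u\|^2.$$
Adding $2\langle v,Tu-\hat u\rangle\le\|v\|^2+\|Tu-\hat u\|^2$ and using $\|Tu-\hat u\|\le\frac12\|u-\hat u\|$ gives (8).

The second case covers (2) once $\mathcal F$ is multiplied by a small stepsize. It uses only $\nabla f$, $G$, $\nabla G$, the proximal map of $h$ and the projection onto $\mathcal Y$.

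**Theorem 3.** *Let Assumption 1 hold, let $T$ be a base step, and let $0<\varepsilon\le R$. Algorithm 1 below returns $z$ with $\operatorname{res}(z)\le\varepsilon$ after at most*

$$\frac{C}{\gamma}\Big(\frac Rr\Big)^3\log\frac{2R}\varepsilon$$

*evaluations of $T$, where $C$ is an absolute constant.*

**Theorem 4.** *Let $0<\gamma\le\frac14$, $R\ge8r>0$ and $0<\varepsilon\le R(\gamma r/R)^{14}$. There is an integer*

$$K\ge\frac1{11520\,\gamma}\Big(\frac Rr\Big)^3\log\frac R\varepsilon$$

*with the following property. For every deterministic algorithm that accesses a map only through its values, there is a nonexpansive $T$ on $\mathbb R^{2K+1}$ such that $I-T$ satisfies Assumption 1 with starting point $0$, and $\|u-Tu\|>\varepsilon$ at each of the first $K$ queries.*

The output of an algorithm may be counted as its last query, so the two bounds match. The constant $C$ is large and is not optimized. The hard maps in Theorem 4 are general nonexpansive maps; we do not claim that they arise from a particular method for (2).

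### 4.1 The upper bound

Set $\theta=2^{-9}$, $M=\theta^{-2}$, $N=\lceil8R/(\theta^2\gamma r)\rceil$ and $\delta=r/10$. For a point $u$, define

$$u_j=T^ju,\qquad \bar u=\frac1N\sum_{j=1}^Nu_j,\qquad Uu=(1-2\theta)\bar u+\theta u+\theta u_N,$$

$$\rho(u)=\big(\|u-\bar u\|^2+\|u_N-\bar u\|^2\big)^{1/2}.$$

**Algorithm 1.** Take the starting point as the first anchor $z$. Until $\rho(z)\le\varepsilon/3$, perform one of the following rounds.

1. *Short round.* If $\rho(U^jz)\le\rho(z)/2$ for some $1\le j\le M$, take $U^jz$ as the next anchor.
2. *Long round.* Otherwise, put $a_0=U^Mz$ and iterate $a_{k+1}=U(2a_k-z)$. The next anchor is the first $a_k$ with $\|a_k-z\|>\delta$.

A long round repeatedly doubles the displacement from the anchor. We show that, however small this displacement is initially, the round makes a fixed amount of progress toward $s$. Progress is recorded by

$$\Delta_u(p)=\|u-p\|^2-\|Uu-p\|^2,$$

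which is an affine function of $p$. Part (c) of the next lemma uses the same homothety as Theorem 1, now at a finite scale.

**Lemma 2.** *For $u\in B(s,2R)$ and $p\in\mathcal Z^\star$:*

*(a) $\Delta_u(p)\ge\theta\rho(u)^2/2$;*

*(b) $\|Uu-u\|\le\rho(u)$ and $\operatorname{res}(u)\le3\rho(u)$;*

*(c) $\nu(Uu)^2\le\Delta_u(s)/64$.*

*Proof.* Taking $v=0$ in (8) shows that $T$ does not increase the distance to any solution. Write $\rho=\rho(u)$ and $\Gamma(w)=\|u-w\|^2-\|u_N-w\|^2$. The function $\Gamma$ is affine and nonnegative on $\mathcal Z^\star$. Its gradient has norm $2\|u-u_N\|\le2\sqrt2\rho$. Averaging (8) gives

$$2\langle v,\bar u-w\rangle\le\Gamma(w)/N+\|v\|^2\qquad\text{for }v\in\mathcal F(w). \tag{9}$$

(a) Expand the squared norm of the convex combination $Uu-p$, and use $\|\bar u-p\|\le\|u-p\|$. This gives the stronger bound

$$\Delta_u(p)\ge\theta\Gamma(p)+\theta(1-2\theta)\rho^2. \tag{10}$$

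(b) The first bound follows from $Uu-u=(1-\theta)(\bar u-u)+\theta(u_N-\bar u)$. For the second, take $w=(I+\mathcal F)^{-1}u$ and $v=u-w$ in (9). The left side is at least $2\|v\|^2-2\|v\|\rho$, and $\Gamma(w)\le2\|v\|\|u-u_N\|$. Hence $\|v\|\le(2+2\sqrt2/N)\rho\le3\rho$.

(c) Put $t=r/(2R)\le\frac12$ and $\bar\nu=\nu(\bar u)$. Let

$$q=s+t(\bar u-s),\qquad p=\Pi q,\qquad w=(I+\gamma^{-1}\mathcal F)^{-1}q,\qquad v=\gamma(q-w)\in\mathcal F(w).$$

Then $q\in B(s,r)$, $p\in\mathcal Z^\star$ and $\|q-p\|=t\bar\nu$. The resolvent is nonexpansive and fixes $s$ and $p$, so $w\in B(s,r)$ and $\|w-p\|\le t\bar\nu$.

The error bound at $w$ gives $\operatorname{dist}(w,\mathcal Z^\star)\le\|q-w\|$. Hence $\|q-w\|\ge t\bar\nu/2$. Since $\langle v,s-w\rangle\le0$, we also have

$$t\langle v,\bar u-w\rangle\ge\langle v,q-w\rangle=\gamma\|q-w\|^2.$$

Thus (9) yields

$$\Gamma(w)\ge N\gamma\Big(\frac2t-\gamma\Big)\|q-w\|^2\ge\frac{N\gamma t}4\bar\nu^2\ge\theta^{-2}\bar\nu^2.$$

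On the other hand, $2s-p\in\mathcal Z^\star$, so $\Gamma(p)\le2\Gamma(s)$. The gradient bound then gives $\Gamma(w)\le2\Gamma(s)+\sqrt2\rho\bar\nu$. By Young's inequality,

$$\bar\nu^2\le4\theta^2\Gamma(s)+2\theta^4\rho^2.$$

Finally, $\|Uu-\bar u\|\le\sqrt2\theta\rho$. Together with (10), this gives

$$\nu(Uu)^2\le8\theta^2\Gamma(s)+4\theta^2(1+\theta^2)\rho^2\le8\theta\Delta_u(s)=\Delta_u(s)/64.\qquad\square$$

**Lemma 3.** *A long round from $z\in B(s,R)$ ends at an index $k\le2\log_2(R/\rho(z))$, and*

$$\|a_k-s\|^2\le\|z-s\|^2-r^2/50.$$

*Proof.* While the round continues, $2a_j-z\in B(z,2\delta)\subset B(s,2R)$, so Lemma 2 applies. Define

$$E_0=\sum_{j=0}^{M-1}\Delta_{U^jz},\qquad E_j=\Delta_{2a_{j-1}-z}\ \ (j\ge1),\qquad \Psi_k=\sum_{j=0}^k2^{k-j}E_j,\qquad \beta_k=\Psi_k(s).$$

The functions $E_j$ and $\Psi_k$ are affine and nonnegative on $\mathcal Z^\star$. In particular, $\beta_{k+1}\ge2\beta_k$.

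Because the test for a short round failed, Lemma 2(a) gives

$$\beta_0\ge M\theta\rho(z)^2/8=64\rho(z)^2>0.$$

Parts (b) and (c) then give

$$\nu(z)\le\rho(z)+\nu(Uz)\le\sqrt{\beta_0}/4,\qquad \nu(a_j)^2\le E_j(s)/64. \tag{11}$$

The parallelogram law reads $\|2a-z-p\|^2=2\|a-p\|^2-\|z-p\|^2+2\|a-z\|^2$. By induction, for all $p$,

$$\|z-p\|^2-\|a_k-p\|^2=\Psi_k(p)-\sum_{j<k}2^{k-j}\|a_j-z\|^2. \tag{12}$$

Hence $\nabla\Psi_j=2(a_j-z)$. Since $\Psi_j\ge0$ on $B(s,r)\cap\mathcal A$, it follows that

$$\|(a_j-z)^\parallel\|\le\beta_j/(2r). \tag{13}$$

We now bound the sum in (12) one component at a time. For $j<k$ we have $\|a_j-z\|\le\delta$ and $2^{k-j}\le\beta_k/\beta_j$. So the parallel components contribute at most

$$\beta_k\sum_{j<k}\min\Big\{\frac{\beta_j}{4r^2},\frac{\delta^2}{\beta_j}\Big\}\le\frac{2\delta}r\beta_k=\frac{\beta_k}5.$$

Indeed, the terms with $\beta_j\le2r\delta$ and those with $\beta_j>2r\delta$ are each dominated by a geometric series with sum $\delta/r$. By (11), the orthogonal components contribute at most

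$$\sum_{j<k}2^{k-j}\big(2\nu(a_j)^2+2\nu(z)^2\big)\le\frac{\beta_k}{32}+\frac{\beta_k}4.$$

Since $\frac15+\frac1{32}+\frac14<\frac12$, equation (12) implies

$$R^2\ge\|z-s\|^2-\|a_k-s\|^2\ge\beta_k/2\ge2^{k+5}\rho(z)^2. \tag{14}$$

This proves the bound on $k$. At the last index, (11) and (13) give

$$\delta<\|a_k-z\|\le\frac{\beta_k}{2r}+\frac38\sqrt{\beta_k}.$$

If $\beta_k\le4\delta^2$, the right side is at most $0.95\,\delta$, which is impossible. Thus $\beta_k/2>2\delta^2=r^2/50$, and (14) finishes the proof. □

*Proof of Theorem 3.* No round increases the distance to $s$. By Lemma 3, there are at most $50(R/r)^2$ long rounds. Each uses at most $(M+1+2\log_2(3R/\varepsilon))N$ evaluations.

On $B(s,R)$ we have $\rho\le3R$. So at most $\lceil\log_2(9R/\varepsilon)\rceil$ short rounds occur consecutively, and each uses at most $(M+1)N$ evaluations. Since $N=O(R/(\gamma r))$, summing gives the stated count. At termination, $\operatorname{res}(z)\le\varepsilon$ by Lemma 2(b). □

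### 4.2 The lower bound

The hard instance has about $(R/r)^2$ orthogonal directions along its solution set. Each direction is hidden at the end of a chain of length about $(R/(\gamma r))\log(R/\varepsilon)$. The chains can be this long because the contraction toward $\mathcal A$ is weaker near the starting point than near $s$, by a factor of order $R/r$.

*Proof of Theorem 4.* Set

$$\mu=\frac{24\gamma r}R,\qquad q=\frac1{1+\mu},\qquad J=\Big\lfloor\frac{R^2}{12r^2}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log(R/\varepsilon)}{10\mu}\Big\rfloor,\qquad K=JL.$$

The hypotheses give $\mu\le\frac34$ and $J,L\ge5$. Each floor is at least half its argument, which gives the stated bound on $K$.

**Step 1: the chains.** In $\mathbb R^{K+1}$, take an orthonormal basis consisting of $e_0$, the vectors $e_j$, and the vectors $e_{j,i}$, where $1\le j\le J$ and $1\le i<L$. Put $e_{j,L}=0$ and

$$\mathcal A=\operatorname{span}\{e_0,\dots,e_J\},\qquad \mathbf e=\sum_{j=1}^Je_j,\qquad s=\frac R2e_0+3r\mathbf e.$$

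Then $\|s\|\le R$. Step 3 will confirm that $\mathcal A$ is the affine hull of the solution set.

List the vectors $v_{j,i}=e_j+q^ie_{j,i}$, for $1\le j\le J$ and $1\le i\le L$, in lexicographic order. They form a basis of $e_0^\perp$. Let $V_k$ be the span of the first $k$ of them. Let $b_1,\dots,b_K$ be their Gram–Schmidt orthonormalization, with signs chosen so that $\omega_k=\langle b_k,\mathbf e\rangle\ge0$. Blocks with different $j$ are orthogonal, so each $b_k$ lies in one block.

For $0\le i<L$, the squared distance from $e_j$ to the span of $v_{j,1},\dots,v_{j,i}$ is

$$\min_{c\in\mathbb R^i}\Big\{\Big(1-\sum_{l=1}^ic_l\Big)^2+\sum_{l=1}^iq^{2l}c_l^2\Big\}=\frac1{\Sigma_i},\qquad \Sigma_i=\sum_{l=0}^iq^{-2l}\le Lq^{-2i}.$$

For $i=L$ it is zero. The numbers $\omega_k^2$ are the successive differences of these squared distances. They equal $q^{-2i}/(\Sigma_{i-1}\Sigma_i)$ for $i<L$, and $1/\Sigma_{L-1}$ for $i=L$. In both cases,

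$$\omega_k\ge\omega:=q^L/L.$$

**Step 2: the map.** Let $\ell(\tau)=\mu^{-1}\min\{1,(R+4r-2\tau)/R\}$, which is concave. Let $\psi$ be the closure of the convex function

$$u\mapsto\frac{\|u^\perp\|^2}{2\ell(\langle u,e_0\rangle)},$$

defined where the denominator is positive. Let $Q$ be the linear map that fixes $\mathcal A$ pointwise and sends $e_{j,i}$ to $e_{j,i+1}$. With $c_k=r(2-k/K)$ and $\eta=r\omega^2/(3K)$, define

$$\phi(u)=\max\Big\{0,\ \max_{1\le k\le K}\Big(c_k-\frac{\langle b_k,u\rangle}{\omega_k}\Big)\Big\},$$

$$T_1=Q\circ\operatorname{prox}_\psi,\qquad T_2=\operatorname{prox}_{\eta\phi},\qquad T=\tfrac12(T_1+T_2).$$

All three maps are nonexpansive.

**Step 3: Assumption 1.** Let $p\in\mathcal A\cap B(s,r)$. If $b_k$ lies in block $j$, then $\langle b_k,p\rangle/\omega_k=\langle e_j,p\rangle\ge2r$. So the nonnegative functions $\phi$ and $\psi$ vanish at $p$, and $T_1p=T_2p=p$.

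Now let $u\in B(s,r)$. Since $T_2$ fixes $\Pi u$, we have $\|(T_2u)^\perp\|\le\|u^\perp\|$. The point $\operatorname{prox}_\psi u$ lies in $B(s,r)$, where $0<\ell\le6r/(\mu R)=1/(4\gamma)$. Its optimality condition gives

$$\|(T_1u)^\perp\|\le\frac{\|u^\perp\|}{1+4\gamma}\le(1-2\gamma)\|u^\perp\|.$$

Therefore $\|u-Tu\|\ge\gamma\|u^\perp\|$. It follows that the convex set $\operatorname{Fix}T$ meets $B(s,r)$ exactly in $\mathcal A\cap B(s,r)$. Its affine hull is thus $\mathcal A$, and Assumption 1 holds.

**Step 4: one direction per query.** We claim that

$$u\in V_k,\quad k<K\qquad\Longrightarrow\qquad Tu\in V_{k+1}\quad\text{and}\quad\|u-Tu\|>\varepsilon. \tag{15}$$

Since $\ell=1/\mu$ near $0$, we have $\operatorname{prox}_\psi u=u^\parallel+qu^\perp$ on $e_0^\perp$. So $T_1$ is linear there. It sends $v_{j,i}$ to $v_{j,i+1}$ for $i<L$, and it fixes $v_{j,L}$. Hence $T_1u\in V_{k+1}$ and $\langle T_1u-u,\mathbf e\rangle=0$.

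The function $\phi$ is $1/\omega$-Lipschitz, so $\|T_2u-u\|\le\eta/\omega$. Each affine piece of $\phi$ thus changes by at most $r/(3K)$ between $u$ and $T_2u$. At $u$, piece $l>k$ has value $c_l$. Consequently, at $T_2u$, piece $k+1$ is positive and strictly larger than every later piece. The optimality condition then reads

$$T_2u-u=\eta\sum_{l\le k+1}\lambda_l\frac{b_l}{\omega_l},\qquad \lambda_l\ge0,\qquad\sum_l\lambda_l=1.$$

Thus $T_2u\in V_{k+1}$ and $\langle T_2u-u,\mathbf e\rangle=\eta$. Using $q\ge e^{-\mu}$, $\mu L\le e^{\mu L}$ and $J\le(R/r)^2$, we get

$$\|u-Tu\|\ge\frac\eta{2\sqrt J}=\frac{rq^{2L}}{6L^3J^{3/2}}>R\Big(\frac{\gamma r}R\Big)^7e^{-5\mu L}\ge\varepsilon.$$

The last inequality holds because both $(\gamma r/R)^7$ and $e^{-5\mu L}$ are at least $\sqrt{\varepsilon/R}$. This proves (15).

**Step 5: arbitrary deterministic algorithms.** For a linear isometry $O:\mathbb R^{K+1}\to\mathbb R^{2K+1}$, put $T_O=OTO^T$. This map is nonexpansive, has fixed point set $O\operatorname{Fix}T$, and satisfies

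$$\|u-T_Ou\|^2=\|u-OO^Tu\|^2+\|O^Tu-TO^Tu\|^2.$$

The squared distance to $O\operatorname{Fix}T$ decomposes in the same way. Since $\gamma\le1$, Assumption 1 holds at $Os$.

We choose $O$ during the run. After the $k$th query $u^k$, choose a unit vector $Ob_k$ orthogonal to $u^1,\dots,u^k$ and to the columns already chosen. After $K$ queries, choose $Oe_0$ in the same way. Dimension $2K+1$ suffices for these choices.

Then $O^Tu^k\in V_{k-1}$. By (15), the answer $T_Ou^k$ depends only on $Ob_1,\dots,Ob_k$, so all answers are consistent with the final $O$. Again by (15), each of these queries has residual greater than $\varepsilon$. □

## 5 Application: Semidefinite Programming

Consider

$$\min_X\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal BX=b,\quad X\succeq0. \tag{16}$$

This is an instance of (1), with $h$ the indicator of the semidefinite cone. For a solution $z=(X,y)$, put $S=C+\mathcal B^*y$ and $W(z)=X+S$. The solution is *strictly complementary* if $W(z)\succ0$.

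We use one result from the literature: $\gamma(z)>0$ at every strictly complementary solution of (16) [2, Propositions 1 and 2 and Theorem 1]; see also [8].

**Corollary 2.** *Suppose that (16) has a strictly complementary solution.*

*(a) On each bounded subset of $\mathcal Z^\star$, there is $c>0$ such that $\gamma(z)\ge c\,\lambda_{\min}(W(z))$.*

*(b) Take as base step the primal-dual hybrid gradient (PDHG) step, with stepsizes satisfying $\tau\sigma\|\mathcal B\|^2<1$. For every starting point there are parameters $(\gamma,r,R)$ for which Algorithm 1 reaches residual $\varepsilon$ in $O(\log(1/\varepsilon))$ PDHG steps.*

*Proof.* (a) For solutions $z_0,z_1$, we have $X_iS_j=0$ for all $i,j\in\{0,1\}$. For $t\in(0,1)$, the point $(z_1-tz_0)/(1-t)$ therefore satisfies the linear and complementarity equations. Its two matrices have orthogonal ranges, so it is a solution exactly when $W(z_1)\succeq tW(z_0)$.

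It follows that strictly complementary solutions lie in $\operatorname{ri}\mathcal Z^\star$. For two such solutions,

$$\frac1{\Lambda(z_0,z)}\ge\min\Big\{1,\frac{\lambda_{\min}(W(z))}{\|W(z_0)\|}\Big\}\min\Big\{1,\frac{\lambda_{\min}(W(z_0))}{\|W(z)\|}\Big\}.$$

Fix $z_0$ and use $\gamma(z)\ge\gamma(z_0)/(4\Lambda)$, which follows from Theorem 2. If $W(z)$ is singular, there is nothing to prove.

(b) The PDHG step is the resolvent of $P^{-1}\mathcal F$ in the inner product of a positive definite matrix $P$ [7]. It is thus a base step in that norm, namely Tseng's step with $H=0$. Positivity of the error-bound constant is unaffected by the change of norm. Apply Theorem 3. □

The closest earlier results are as follows.

- Fercoq [4] proves linear convergence of PDHG when the smoothed gap grows quadratically at all centers. Liu and Li [10] derive such growth from a KKT error bound, and their splitting is the first step in the proof of Theorem 1.
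- Ding, Lu and Yang [2] prove a local equivalence between growth and metric subregularity. They also obtain uniform constants over centers near a strictly complementary solution. Theorems 1 and 2 compare arbitrary relative interior solutions, with optimal constants and no conic structure.
- The linear rates in [2, 8, 9] require a regular limit point or a start near a regular solution. Kang, Jiang and Yang [9] observe slow convergence when strict complementarity nearly fails. Corollary 2(a) limits how fast the error bound can deteriorate within one solution set.
- Ding and Yang [3] obtain global linear convergence for (16) from the existence of a strictly complementary solution, using a Bregman method specific to semidefinite programs. Theorem 3 applies to every maximal monotone inclusion with a base step that satisfies Assumption 1, and Theorem 4 shows that its bound has the optimal order.
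- Without an error bound, the deterministic complexity for nonexpansive maps is $\Theta(R/\varepsilon)$ [12]. With an error bound on all of $B(s,R)$, restarted Halpern iteration needs $O(\gamma^{-1}\log(R/\varepsilon))$ evaluations; see [2, 12].
- Algorithm 1 borrows restarted averaging from [1, 4]. Extrapolation along fixed-point displacements appears in [5], and the count of long rounds is the classical perceptron argument. The function $\phi$ and the adaptive rotation in Theorem 4 follow [6, 11].
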